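\documentclass[11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\Iso}{\mathcal{I}_f^0}
\newcommand{\Sh}{\mathcal{S}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\spl}{\mathsf{s}}
\newcommand{\pf}{\noindent{\bf Proof :} }
\newenvironment{rem}{\medskip\noindent{\bf Remark:} }{(End of Remark.)\medskip}

\begin{document}

\title[Information preserving variation processes]{A characterization of the information preserving variation processes on the Wiener space}
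\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The intrinsic calculus of variations for laws of semi-martingales rests on variation processes: the square integrable adapted shifts which can be added to any isomorphism of filtered probability spaces without loss of information. We determine them at every law which is absolutely continuous with respect to the Wiener measure. They are exactly those which, on each of countably many stochastic intervals covering $[0,1)$, follow a path known at the left endpoint. Any other shift destroys the invertibility of some invertible shift of arbitrarily small energy. We also determine when the invertibility of countably many translates of a shift forces that of a further translate. As an application, let $b(t,x)$ be Borel, of linear growth, and not a.e.\ a function of $t$ alone, and let $S\subset\mathbb{R}$ be a non-empty countable $G_\delta$ set. Then there is a path dependent drift $a$, of arbitrarily small energy, such that $dX=dB+(a+\lambda b)\,dt$, $X_0=0$, has a strong solution if and only if $\lambda\in S$.
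\end{abstract}

\maketitle

\section{Introduction}\label{S1}

Least action principles for laws of semi-martingales (\cite{LC}, \cite{L}), the innovation problem of filtering (\cite{Benes}), and the theory of strong solutions (\cite{YW}, \cite{Ts}) all meet the same difficulty. When an adapted drift is added to a process, the sum may generate a smaller filtration than the process did. This paper determines, on the \textsc{Wiener} space, the drifts for which this never happens.

More precisely, let $\eta$ be a law on $W=C([0,1],\R^d)$. Denote by $\Iso(\eta)$ the set of maps $U:W\to W$ which, seen as processes, generate the canonical filtration and carry the same initial information. These are \textit{isomorphisms of filtered probability spaces}. We call \textit{shift} an adapted process $h=\int_0^\cdot\dot h_t\,dt$ whose \textit{energy} $\int_0^1|\dot h_t|^2dt$ is a.s.\ finite. Following \textsc{R.~Lassalle} and \textsc{A.B.~Cruzeiro} \cite{LC}, a shift of integrable energy is a \textit{variation process} if
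\begin{equation}\label{defV}
U\in\Iso(\eta)\ \Longrightarrow\ U+h\in\Iso(\eta)\qquad\text{for every }U.
\end{equation}
Along such a direction, the drift characteristic of a law is simply translated. This is what makes it possible to differentiate action functionals in \cite{LC}, and to obtain the average preserving least action principle of \cite{L}. The set $V_\eta$ of variation processes is known to be a dense linear subspace of the shifts of integrable energy, and \textsc{Tsirelson}'s drift shows that it can be a proper one (see \cite{L}, Section~3). As far as we know, no description of its elements has been given.

Some shifts are easily excluded by testing (\ref{defV}) on a degenerate map such as $U=-h$. For stochastic differential equations, the relevant test maps are the $U=I_W+u$, where $I_W$ is the identity and $u$ is a shift. Then (\ref{defV}) asks which drifts can be added to \textit{every} strongly solvable equation with additive noise without destroying strong solvability.

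There is one evident way of satisfying (\ref{defV}). If $h$ is decided in advance on each interval of a subdivision, then $U$ is recovered from $U+h$ one interval after another. We say that $h$ is \textit{piecewise predetermined} if $[0,1)$ is covered by countably many stochastic intervals $[\tau_n,\sigma_n)$, on each of which $h$ follows a path known at time $\tau_n$. Our main result, Theorem~\ref{main}, shows that there is no other way when $\eta$ is absolutely continuous with respect to a \textsc{Wiener} measure:
\[
h\text{ satisfies (\ref{defV})}\quad\Longleftrightarrow\quad h\text{ is piecewise predetermined.}
\]
Moreover, it is enough to test (\ref{defV}) on the maps $I_W+u$, where the energy of $u$ is below any prescribed constant. No regularity of $h$ as a functional of the path is assumed. The theorem also settles the question with countably many hypotheses: it says exactly when the invertibility of $U+p_1,U+p_2,\dots$ implies that of $U+h$.

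Theorem~\ref{lines} shows how badly (\ref{defV}) fails in any other direction $h$. For a suitable small $u$, the set of $\lambda$ such that $I_W+u+\lambda h$ is an isomorphism is any prescribed non-empty countable $G_\delta$ set. For instance, there is a drift $a$ such that
\[
dX_t=dB_t+a(t,X)\,dt-\lambda X_t\,dt,\qquad X_0=0,
\]
has a strong solution for $\lambda=0$ and for no other $\lambda$. For another drift, it has one exactly when $\lambda$ is a prime number. The drifts we construct are path dependent. For a general $h$, they cannot be taken bounded, nor in $L^p(dt)$ with $p>2$.

Let us place these statements among earlier works. Strong solvability is known for large classes of \textsc{Markov} drifts (\cite{Ver}, \cite{KR}, \cite{Davie}). \textsc{B.~Tsirelson} \cite{Ts} showed that it can fail for a bounded path dependent drift, and his example was analysed and extended by \textsc{V.E.~Bene\v{s}} \cite{Benes} and \textsc{M.~Yor} \cite{Yor}. In \cite{DFST}, the filtration of the solution is not even Brownian. Counter-examples with singular \textsc{Markov} drifts were found recently (\cite{HR}, \cite{LZ}). In these works the offending drift is designed for the purpose. Here it is \textit{given} and arbitrary, and we must build an equation which is strongly solvable without it, but not with it. For a single shift, \textsc{A.S.~\"Ust\"unel} \cite{Ust} characterized invertibility by the equality of entropy and energy; we come back to this in Example~\ref{ex3}. A linear relative of our result is \textsc{J.R.~Ringrose}'s description of the radical of a nest algebra \cite{Ring}.

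The proof borrows several ideas. The easy implication is the ultrametric argument used for strictly causal maps in system theory (see \cite{ML}). For the converse, we propagate a hidden variable from the infinitesimal past, as in \cite{Ts}. To force it through $h$, we use many small biases. They are almost invisible in law, yet they defeat every non-anticipating coupling; this mechanism comes from \cite{DFST}. We then compress the result by letting it select a position in a random word, as in the split-word examples (see \cite{ES}). Solutions are coupled as in \cite{YW}.

We proceed as follows. Section~\ref{S2} fixes the notation. Section~\ref{S3} recalls the objects of \cite{LC} and \cite{L}, and expresses them through splitting times. Section~\ref{S4} introduces piecewise predetermined processes. Section~\ref{S5} contains the construction and the two theorems. Section~\ref{S6} applies them to stochastic differential equations, and ends with three examples.

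\section{Notation}\label{S2}

The space $W$ carries the uniform norm $\|\cdot\|_W$, and $(\bW_t)$ is the evaluation process. For $x\in W$, $x^t=x(\cdot\wedge t)$ is the stopped path. The \textsc{Cameron-Martin} space $H^1$ consists of the $x=\int_0^\cdot\dot x_t\,dt$ with $\|x\|^2_{H^1}=\int_0^1|\dot x_t|^2dt<+\infty$. We write $\mu_m$ for the \textsc{Wiener} measure with initial law $m$, and $\mu$ when the paths start from $0$.

Let $\eta$ be a \textsc{Borel} probability on $W$. A superscript $\eta$ on a $\sigma$-field denotes completion. Maps $U:W\to W$ are taken \textsc{Borel}, and are identified when they agree $\eta$-a.s. The usual augmentation of $(\sigma(U^t))$ is denoted by $(\mathcal{G}^U_t)$, and $\F^\eta_t=\mathcal{G}_t^{I_W}$. Stopping times take their values in $[0,1]$.

The set $\Sh(\eta)$ of $(\F_t^\eta)$-adapted $H^1$-valued maps, or shifts, is complete for the distance defined by
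\[
\|h\|_0=\E_\eta\big[\|h\|_{H^1}\wedge1\big].
\]
The shifts of integrable energy form the \textsc{Hilbert} space $L^2_a(\eta,H^1)$. A shift $f$ is \textit{elementary} if $\dot f=\sum_l\varphi_l(\bW^{s_l})1_{(s_l,s_{l+1}]}$, for a finite deterministic subdivision $(s_l)$ and bounded \textsc{Lipschitz} functions $\varphi_l$. Elementary shifts are dense in $\Sh(\eta)$.

We use \textsc{Blackwell}'s theorem (\cite{DM}, Chapter~III) in the following form. If $F$ and $G$ are \textsc{Borel} maps from a standard \textsc{Borel} space to Polish spaces, and $F$ is constant on the fibres of $G$, then $F$ is a \textsc{Borel} function of $G$.

\section{Information flows preserving maps}\label{S3}

\subsection{Isomorphisms and splitting times}

As in \cite{L}, we set
\[
\Iso(\eta)=\big\{U:\ (\mathcal{G}^U_t)=(\F^\eta_t),\ \ \sigma(U_0)^\eta=\sigma(\bW_0)^\eta\big\}.
\]
The \textit{splitting time} of two paths is
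\[
\spl(x,y)=\sup\{t\in[0,1]:\ x^t=y^t\},\qquad\sup\emptyset=-1.
\]
We say that a property holds for \textit{typical pairs} if there is a \textsc{Borel} set of full $\eta$-measure such that it holds for \textit{all} distinct $\om,\om'$ in this set. This is much stronger than holding $\eta\otimes\eta$-a.e.

\begin{lemma}\label{split}
A map $U$ belongs to $\Iso(\eta)$ if and only if $\spl(U\om,U\om')=\spl(\om,\om')$ for typical pairs. Every shift $h$ satisfies $\spl(h\om,h\om')\geq\spl(\om,\om')$ for typical pairs.
\end{lemma}

\pf It suffices to show, for two maps $F$ and $G$, that the inclusions $(\mathcal{G}^F_t)\subset(\mathcal{G}^G_t)$ and $\sigma(F_0)^\eta\subset\sigma(G_0)^\eta$ hold if and only if $\spl(F\om,F\om')\geq\spl(G\om,G\om')$ for typical pairs. If the inclusions hold then, outside one null set, $F_0$ is a function of $G_0$, and $F^t$ is a function of $G^{t'}$ for all rationals $t<t'$. This gives the inequality. Conversely, the inequality says that, on a set of full measure, $F^t$ is constant on the fibres of $G^t$ for every $t\in[0,1]$. We conclude by \textsc{Blackwell}'s theorem. \qed

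\subsection{Variation processes and invertible shifts}

The space $V_\eta$ is the set of $h\in L^2_a(\eta,H^1)$ which satisfy (\ref{defV}). The set of \textit{invertible shifts} is
\[
\J(\eta)=\{u\in\Sh(\eta):\ I_W+u\in\Iso(\eta)\}.
\]
It contains the elementary shifts, by induction along the subdivision.

\begin{lemma}\label{generic}
The set $\J(\eta)$ is a $G_\delta$ subset of $\Sh(\eta)$. If $\cP\subset\Sh(\eta)$ is countable and $r>0$, there is a shift $u$ such that $\|u\|_{H^1}\leq r$ a.s.\ and $u+\cP\subset\J(\eta)$.
\end{lemma}

\pf For rationals $t<t'$ and $n\geq1$, let $O$ be the set of shifts $w$ such that
\[
\E_\eta\big[|\varphi((I_W+w)^{t'})-\bW_t|\wedge1\big]<1/n
\]
for some bounded \textsc{Lipschitz} $\varphi$. These sets are open, and their intersection is $\J(\eta)$.

The ball $\{u:\|u\|_{H^1}\leq r\text{ a.s.}\}$ is complete. By \textsc{Baire}'s theorem, it is enough to show that each $O-p$, $p\in\cP$, is dense in it. The shifts $u$ with $\|u\|_{H^1}\leq r'$ for some constant $r'<r$ are dense in the ball. Given such a $u$, take elementary shifts $f_k\to u+p$, and let $u_k$ be $f_k-p$, stopped when its energy reaches $r^2$. Then $\eta(u_k+p\neq f_k)\to0$. Hence $u_k\to u$ and, since $f_k\in\J(\eta)$, we have $u_k+p\in O$ for large $k$. \qed

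\subsection{Absolutely continuous laws}

\textit{From now on, $\eta\ll\mu_m$ for some initial law $m$.}

\begin{lemma}\label{reduce}
There are $c\in\J(\eta)$ and a probability $\widetilde\eta$ equivalent to $\eta$, under which $\beta=I_W+c$ is a Brownian motion started from $\bW_0$.
\end{lemma}

\pf By \textsc{Girsanov}'s theorem, there is a shift $c_0$ such that $I_W+c_0$ is an $(\F^\eta_t)$-Brownian motion under $\eta$. Lemma~\ref{generic} gives $u$ with $\|u\|_{H^1}\leq1$ and $c=c_0+u\in\J(\eta)$. Since $u$ satisfies \textsc{Novikov}'s condition, a second application of \textsc{Girsanov}'s theorem provides $\widetilde\eta$. \qed

\medskip
Thus $(\F^\eta_t)$ is the augmented filtration of a $\widetilde\eta$-Brownian motion. In particular, every stopping time $\rho$ is predictable, and $\F^\eta_\rho=\sigma(\rho,\beta^\rho)^\eta$. This yields a form of \textsc{Galmarino}'s test.

\begin{lemma}\label{galm}
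Let $\rho$ be a stopping time, and let $\gamma$ be an $\F^\eta_\rho$-measurable variable with values in a Polish space. For typical pairs, $\rho(\om)\leq\spl(\om,\om')$ implies $\rho(\om')=\rho(\om)$ and $\gamma(\om')=\gamma(\om)$.
\end{lemma}

\pf Let $(\rho_n)$ announce $\rho$. Outside one null set, the event $\{\rho=0\}$ depends only on $\om(0)$, and each $\{\rho_n<q\}$, $q$ rational, depends only on $\om^q$. This settles the case $\rho(\om)=0$. If $0<\rho(\om)\leq\spl(\om,\om')$, then $\rho_n(\om)<\spl(\om,\om')$, so that $\rho_n(\om')=\rho_n(\om)$ for all $n$. Hence $\rho(\om')=\rho(\om)$. Finally, $\gamma$ is a function of $(\rho,\beta^\rho)$, and $\beta$ preserves splitting times. \qed

\section{Piecewise predetermined processes}\label{S4}

\begin{definition}
Let $\tau\leq\sigma$ be stopping times. A shift $g$ is predetermined on $[\tau,\sigma)$ if there is an $\F^\eta_\tau$-measurable $W$-valued variable $\gamma$ such that $g=\gamma$ on $[0,\sigma]$, a.s.

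A non-empty countable family $\mathcal{H}$ of shifts is piecewise predetermined if $[0,1)$ is a.s.\ covered by countably many stochastic intervals $[\tau_n,\sigma_n)$, on each of which some $g_n\in\mathcal{H}$ is predetermined. A shift $h$ is piecewise predetermined if $\{h\}$ is.
\end{definition}

The right endpoint $\sigma$ need not be known at time $\tau$.

\begin{proposition}\label{strict}
If $\mathcal{H}$ is piecewise predetermined, then for typical pairs there is $g\in\mathcal{H}$ such that $\spl(g\om,g\om')>\spl(\om,\om')$.
\end{proposition}

\pf Let $s=\spl(\om,\om')$. If $s=-1$ any $g$ will do, since shifts start from $0$. Otherwise $s\in[0,1)$, and $\tau_n(\om)\leq s<\sigma_n(\om)$ for some $n$. By Lemma~\ref{galm}, the corresponding path $\gamma_n$ is the same for $\om$ and $\om'$. Moreover $\sigma_n(\om')>s$, since otherwise the same lemma would give $\sigma_n(\om)=\sigma_n(\om')\leq s$. Hence $g_n\om$ and $g_n\om'$ agree up to time $\sigma_n(\om)\wedge\sigma_n(\om')>s$. \qed

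\begin{definition}
For a stopping time $\tau$ and $t\in[0,1]$, set $\tau[t]=\tau+t(1-\tau)$. A shift $g$ is diffuse at $\tau$ if, for every $t>0$, the conditional law of $g^{\tau[t]}$ given $\F^\eta_\tau$ has no atom, a.s.\ on $\{\tau<1\}$.
\end{definition}

Neither definition changes when $\eta$ is replaced by an equivalent probability.

\begin{proposition}\label{dicho}
If $\mathcal{H}$ is not piecewise predetermined, there is a stopping time $\tau$, with $\eta(\tau<1)>0$, at which every $g\in\mathcal{H}$ is diffuse.
\end{proposition}

\pf Consider the stopping times $\rho$ such that $[0,\rho)$ is a.s.\ covered by countably many intervals, on each of which an element of $\mathcal{H}$ is predetermined. This class contains $0$ and is stable under countable suprema. So it has an a.s.\ largest element $\tau$, and $\eta(\tau<1)>0$ by assumption.

Suppose that some $g\in\mathcal{H}$ is not diffuse at $\tau$. For some $t>0$, the conditional law of $g^{\tau[t]}$ then has an atom on an $\F^\eta_\tau$-measurable event $D\subset\{\tau<1\}$ of positive probability. By the \textsc{Lusin-Novikov} theorem (see \cite{Kech}), we can select on $D$ an $\F^\eta_\tau$-measurable atom $\gamma$. It agrees with $g$ on $[0,\tau]$. On $D$, let $\sigma=\inf\{s\geq\tau:g_s\neq\gamma_s\}\wedge1$. Off $D$, let $\sigma=\tau$ and $\gamma=g^\tau$. Then $g$ is predetermined on $[\tau,\sigma)$, and $\sigma\geq\tau[t]>\tau$ with positive probability. This contradicts the maximality of $\tau$. \qed

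\section{Characterization of variation processes}\label{S5}

\subsection{Transmission of a hidden variable}

We first work at a deterministic initial time. Let $E$ be a Polish space with a probability $\pi$. Let $\Omega=E\times W$ carry $P=\pi\otimes\mu$ and the coordinates $(\xi,B)$, and let $\F_t$ be the completion of $\sigma(\xi,B^t)$. Shifts and $\|\cdot\|_0$ are defined on this space as before. Here, a shift $g$ is \textit{diffuse} if for every $t>0$ the conditional law of $g^t$ given $\xi$ a.s.\ has no atom.

For a shift $w$, let $\overline w$ be $w$ stopped when its energy reaches $1$. Let $P^w$ be the \textsc{Girsanov} measure under which $Z=B+\overline w$ is an $(\F_t)$-Brownian motion. It is equivalent to $P$, it agrees with $P$ on $\F_0$, and its density has second moment at most $\exp(1)<3$. Hence
\begin{equation}\label{G1}
P^w(A)\leq2P(A)^{1/2}\quad\text{for every event }A.
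\end{equation}
Moreover, if $\|k\|_{H^1}\leq1/2$, then
\begin{equation}\label{G2}
\sup_{A\in\F_b}|P^w(A)-P^k(A)|\leq2\|w^b-k^b\|_0^{1/4}.
\end{equation}
Indeed, with $Y=\|w^b-k^b\|_{H^1}\wedge1$ we have $\|\overline w^b-k^b\|_{H^1}\leq3Y$. So \textsc{Pinsker}'s inequality bounds the left-hand side by $\frac32\E_{P^w}[Y^2]^{1/2}\leq\frac32(3\E_P[Y])^{1/4}$.

Let $\mathcal{K}(\xi,Z;\cdot)$ be the conditional law of $P^w$ given $(\xi,Z)$. For $a\in(0,1]$, we define a probability $\Pi^w_a$ on $\Omega^2$ as follows. Draw $\xi$ with law $\pi$. Independently, draw two Brownian paths $z,z'$, which are independent on $[0,a]$ and have the same increments on $[a,1]$. Then draw $\om$ and $\om'$ independently from $\mathcal{K}(\xi,z;\cdot)$ and $\mathcal{K}(\xi,z';\cdot)$. For a variable $F$ on $\Omega$, we write $F$ and $F'$ for $F(\om)$ and $F(\om')$.

Both marginals of $\Pi^w_a$ are $P^w$, we have $\xi=\xi'$, and $Z$ and $Z'$ have the same increments after time $a$. Furthermore, for bounded $F$,
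\begin{equation}\label{imm}
\E_{\Pi^w_a}[F\,|\,\F_t\otimes\F_t]=\E_{P^w}[F\,|\,\F_t],
\end{equation}
and likewise for $F'$. To check this, let $A_1,A_2\in\F_t$. The increments of $Z$ after $t$ are independent of $\F_t$, so $\mathcal{K}(\xi,z';A_2)$ is a function of $(\xi,z'^{\,t})$. Its conditional expectation given $(\xi,z)$ is therefore of the form $\psi(\xi,z^t)$. Thus $\E_{\Pi^w_a}[F1_{A_1\times A_2}]=\E_{P^w}[F1_{A_1}\psi(\xi,Z^t)]$, and here $F$ may be replaced by $\E_{P^w}[F|\F_t]$.

The next lemma builds one link of a chain. It produces an output $\vartheta$ which can be read from $B+k_\theta$ without knowing the input $\theta$. Yet, once a diffuse shift is added, two solutions with the same noise and different inputs are likely to have different outputs.

\begin{lemma}\label{link}
Let $\cD$ be a finite non-empty set of diffuse shifts, let $\eps\in(0,1/2]$ and $t_0\in(0,1]$, and let $M,L\geq1$ be integers. There exist
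\begin{itemize}
\item times $0<a<b\leq t_0$, and $\delta>0$,
\item shifts $k_1,\dots,k_M$ with $\|k_i\|_{H^1}\leq\eps$ and $\dot k_i=0$ outside $[a,b]$,
\item a \textsc{Borel} map $\Theta:W\to\{1,\dots,L\}$ with $\Theta(x)=\Theta(x^b)$,
\end{itemize}
such that $\vartheta=\Theta(B)$ has the following properties.
\begin{enumerate}[(i)]
\item $\Theta(B+k_i)=\vartheta$ a.s., for every $i$.
\item $\Pi^w_b(\vartheta=\vartheta')\leq2L^{-1/2}$ for every shift $w$.
\item Let $\theta:\Omega\to\{1,\dots,M\}$ be $\F_a$-measurable. Let $w$ be a shift such that $\|w^b-k_\theta-\lambda g^b\|_0\leq\delta$, for some $g\in\cD$ and some real $\lambda$ with $\eps\leq|\lambda|\leq1/\eps$. Then, for every $t\in(0,a]$,
\[
\Pi^w_t(\theta\neq\theta',\ \vartheta=\vartheta')\leq\eps+4L^{-1/2}.
\]
\end{enumerate}
\end{lemma}

\pf \textit{Step 1: constants.} Take $\kappa=N^{-2/3}$, where the integer $N$ is so large that
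\[
\kappa\leq1/5,\qquad|\cD|N\kappa^2\leq\eps^2,\qquad(1-\kappa/20)^N\leq\eps/2.
\]
Let $J=M|\cD|N$. Give each $j\in\{1,\dots,J\}$ a label $(i,g)\in\{1,\dots,M\}\times\cD$, each label being used $N$ times. Choose $\alpha>0$ such that
\begin{equation}\label{alpha}
2(11\alpha)^{1/2}+400J\kappa^{-1}(3\alpha)^{1/4}\leq\eps/4.
\end{equation}
Then choose $b\in(0,t_0]$ such that $\|g^b/\eps\|_0\leq\alpha$ for all $g\in\cD$, and set $b_0=b/2$.

\smallskip
\textit{Step 2: biases.} We construct $b_0>b_1>\dots>b_J>0$ by induction. Suppose that $b_{j-1}$ is given, and let $j$ have label $(i,g)$. Since $g$ is diffuse, there is an event $A_j\in\sigma(\xi,g^{b_{j-1}})$ with $P(A_j|\xi)=1/2$. Write
\[
Y_j(t)=P(A_j|\F_t)=\frac12+\int_0^t\zeta_j\cdot dB,\qquad\widetilde\zeta_j(t)=\zeta_j(t)1_{\{\int_0^t|\zeta_j|^2ds<1\}}.
\]
Let $T=\int_0^1|\zeta_j|^2ds$. We have $\E_P[T|\xi]=1/4$. Since $\E_P[\int_t^1|\zeta_j|^2ds\,|\,\F_t]\leq1/4$, we also have $\E_P[T^2|\xi]\leq1/8$. From $T\wedge1\geq T-T^2/4$ we get $\E_P[T\wedge1|\xi]\geq7/32>1/5$. Martingales are continuous at $0$, and $\zeta_j$ vanishes after $b_{j-1}$. So we can choose $b_j\in(0,b_{j-1})$ such that, with probability at least $1-\alpha/J$,
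\begin{equation}\label{good1}
\Big|Y_j(b_j)-\frac12\Big|\leq\frac\kappa{100},\qquad\E_P\Big[\int_{b_j}^{b_{j-1}}|\widetilde\zeta_j|^2ds\,\Big|\,\F_{b_j}\Big]\geq\frac15.
\end{equation}
Define $k^*_i$ by $\dot k^*_i=-\kappa\sum_j\widetilde\zeta_j1_{(b_j,b_{j-1}]}$, the sum being over the $j$ whose label begins with $i$. Then $\|k_i^*\|^2_{H^1}\leq|\cD|N\kappa^2\leq\eps^2$.

\smallskip
\textit{Step 3: reading.} Fix $g\in\cD$. The indicators of the $A_j$ whose label ends with $g$ form a finite-valued \textsc{Borel} function $\Psi_g(\xi,g^{b_0})$. By \textsc{Lusin}'s theorem, $\Psi_g$ is continuous on a compact set $\Gamma_g\subset E\times W$ such that $P((\xi,g^{b_0})\notin\Gamma_g)\leq\alpha$. Hence there is $\varrho>0$ such that, for all $g\in\cD$,
\begin{equation}\label{gap}
(e,x),(e,y)\in\Gamma_g,\quad\Psi_g(e,x)\neq\Psi_g(e,y)\quad\Longrightarrow\quad\|x-y\|_W>3\varrho.
\end{equation}
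For $a\in(0,b_J)$, $\chi\in(0,1)$ and an integer $n$, let $C$ be the set of $t\in[a,b_0]$ such that the fractional part of $nt$ is at most $\chi$. It is a finite union of intervals, of total length at most $\chi$. Set
\[
\ell(x)=\chi^{-1}\int_0^\cdot1_C\,dx\quad(x\in W),\qquad k_i=\int_0^\cdot1_{[0,1]\setminus C}\,\dot k_i^*\,dt.
\]
The map $\ell:W\to W$ is linear and continuous, and $\ell(k_i)=0$. For $x\in H^1$ we have $\|\ell(x)\|_W\leq\chi^{-1}\|x^b\|_{H^1}$, and $\ell(x)\to x^{b_0}-x^a$ uniformly as $n\to\infty$. Also $\|k_i-k_i^*\|_0\to0$ as $\chi\to0$, uniformly in $n$. We choose $a$ small, then $\chi$ small, then $n$ large, so that
\begin{equation}\label{comb}
\sum_i\|k_i-k_i^*\|_0\leq\alpha,\qquad P\big(\|\ell(g)-g^{b_0}\|_W>\varrho/2\big)\leq\alpha\quad(g\in\cD).
\end{equation}
Take a \textsc{Borel} partition $D_1,\dots,D_K$ of $W$ such that $D_1,\dots,D_{K-1}$ have diameter at most $\eps\varrho$, and $P(\ell(B)\in D_K)\leq\alpha$. Let $R(x)$ be the index of the set which contains $\ell(x)$.

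\smallskip
\textit{Step 4: compression.} Take times $b_0=c_0<c_1<\dots<c_K=b$. Let $S_l(x)\in\{1,\dots,L\}$ be a function of $x(c_l)-x(c_{l-1})$ which is uniformly distributed under $\mu$. Define
\[
\Theta(x)=S_{R(x)}(x),\qquad\delta=\alpha\min(1,\eps\chi\varrho/2).
\]
Below we write $R$ and $S_l$ for $R(B)$ and $S_l(B)$.

Property (i) holds because $\dot k_i$ vanishes on $C\cup(b_0,1]$. Under $\Pi^w_b$, the variables $\vartheta$ and $\vartheta'$ are independent given $\xi$. So $\Pi^w_b(\vartheta=\vartheta')\leq P^w(\vartheta=\widehat\vartheta)$, where $\widehat\vartheta$ is a most likely value of $\vartheta$ given $\xi$ under $P^w$. As $P(\vartheta=\widehat\vartheta)=1/L$, (\ref{G1}) gives (ii).

Similarly, let $\widehat S_l$ be a most likely value of $S_l$ given $\F_{c_{l-1}}$ under $P^w$. On $\{R<R'=l\}$, the value of $\vartheta$ is known at time $c_{l-1}$. By (\ref{imm}), it follows that $\Pi^w_t(R<R',\vartheta=\vartheta')\leq P^w(S_R=\widehat S_R)$. Since $P(S_R=\widehat S_R)=1/L$, symmetry and (\ref{G1}) give
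\begin{equation}\label{hash}
\Pi^w_t(R\neq R',\ \vartheta=\vartheta')\leq4L^{-1/2}.
\end{equation}
To prove (iii), it remains to show that $\Pi^w_t(\theta\neq\theta',R=R')\leq\eps$.

\smallskip
\textit{Step 5: a good event.} Let $\theta,w,g,\lambda$ be as in (iii). The choice of $b$ and (\ref{comb}) give $\|w^b-k_\theta^*\|_0\leq3\alpha$. Set
\[
Q=P^{k^*_\theta},\qquad p_j=P^w(A_j|\F_{b_j}),\qquad q_j=Q(A_j|\F_{b_j}).
\]
Let $\Omega_*$ be the event on which (\ref{good1}) and $|p_j-q_j|\leq\kappa/100$ hold for all $j$, and
\begin{equation}\label{good2}
(\xi,g^{b_0})\in\Gamma_g,\qquad R\neq K,\qquad\|\lambda^{-1}\ell(\overline w)-g^{b_0}\|_W\leq\varrho.
\end{equation}
We have $P(\|w^b\|_{H^1}\geq1)\leq P(\|w^b-k_\theta^*\|_{H^1}\geq1/2)\leq6\alpha$. When $\|w^b\|_{H^1}<1$,
\[
\lambda^{-1}\ell(\overline w)-g^{b_0}=\lambda^{-1}\ell(w^b-k_\theta-\lambda g^b)+\big(\ell(g)-g^{b_0}\big).
\]
By the choice of $\delta$ and by (\ref{comb}), each of the two terms has norm larger than $\varrho/2$ with probability at most $\alpha$. Altogether, one of the conditions (\ref{good1}), (\ref{good2}) fails with $P$-probability at most $11\alpha$.

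The variable $\mathrm{sign}(p_j-q_j)(1_{A_j}-q_j)$ lies in $[-1,1]$. Its mean is $0$ under $Q$, and $\E_{P^w}|p_j-q_j|$ under $P^w$. So (\ref{G2}) gives $\E_{P^w}|p_j-q_j|\leq4(3\alpha)^{1/4}$. By \textsc{Markov}'s inequality, (\ref{G1}) and (\ref{alpha}), we obtain $P^w(\Omega\setminus\Omega_*)\leq\eps/4$.

\smallskip
\textit{Step 6: transmission.} Let $j$ have label $(i,g)$. On $\{\theta\neq i\}$ we have $q_j=Y_j(b_j)$. On $\{\theta=i\}$, the process $Y_j-\kappa\int_{b_j}^\cdot|\widetilde\zeta_j|^2ds$ is a bounded $Q$-martingale on $[b_j,b_{j-1}]$, so that
\[
q_j=Y_j(b_j)+\kappa\,\E_Q\Big[\int_{b_j}^{b_{j-1}}|\widetilde\zeta_j|^2ds\,\Big|\,\F_{b_j}\Big].
\]
The integral lies in $[0,1]$, and the energy of $k_\theta^*$ on this interval is at most $\kappa^2$. By the conditional \textsc{Pinsker} inequality, replacing $Q$ by $P$ changes the conditional expectation by at most $\kappa/2\leq1/10$. Hence $q_j\geq Y_j(b_j)+\kappa/10$ on $\Omega_*\cap\{\theta=i\}$. Consequently
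\[
p_j-p_j'\geq\kappa/10-4\kappa/100\geq\kappa/20\qquad\text{on }(\Omega_*\times\Omega_*)\cap\{\theta=i\neq\theta'\}.
\]

Let $H_j=\{p_j-p'_j\geq\kappa/20,\ 1_{A_j}=1_{A_j}'\}$. This event is known at time $b_{j-1}$. By (\ref{imm}), the conditional mean of $1_{A_j}-1'_{A_j}$ given $\F_{b_j}\otimes\F_{b_j}$ is $p_j-p_j'$. So the conditional probability of $H_j$ is at most $1-\kappa/20$. By successive conditioning,
\[
\Pi^w_t\big(\theta=i,\text{ and }H_j\text{ holds for all }j\text{ with label }(i,g)\big)\leq(1-\kappa/20)^N\,\Pi^w_t(\theta=i).
\]
We sum over $i$. Outside an event of probability at most $2(\eps/4)+\eps/2=\eps$, both paths are in $\Omega_*$, and $\theta\neq\theta'$ implies that they give different values to $\Psi_g$.

In that case $\|g^{b_0}-(g^{b_0})'\|_W>3\varrho$ by (\ref{gap}), and hence $\|\ell(\overline w)-\ell(\overline w')\|_W>\eps\varrho$ by (\ref{good2}). Since $t\leq a$, we have $\ell(Z)=\ell(Z')$. Therefore $\|\ell(B)-\ell(B')\|_W>\eps\varrho$. As neither $R$ nor $R'$ is $K$, this forces $R\neq R'$. \qed

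\subsection{Prescribing the invertible translates}

Let $\cP$ and $\cN$ be sets of shifts, $\cP$ being non-empty and countable. We say that $\cN$ is \textit{separated} from $\cP$ if it is an increasing union of sets $\cN_n$ with the following property. For all $n$ and all $p\in\cP$, there are a finite non-empty set $\cD$ of diffuse shifts and $\eps>0$ such that
\begin{equation}\label{sep}
\cN_n-p\subset\{\lambda g:\ g\in\cD,\ \eps\leq|\lambda|\leq1/\eps\}.
\end{equation}
On $(W,\eta)$, we say that $\cN$ is \textit{separated from $\cP$ at $\tau$} if the same holds with shifts which are diffuse at $\tau$.

\begin{proposition}\label{core}
On $(\Omega,P)$, let $\cN$ be separated from $\cP$. There is a shift $u$ with the following properties.
\begin{enumerate}[(a)]
\item For $p\in\cP$ and $t\in[0,1]$, $B^t$ is a.s.\ a \textsc{Borel} function of $(\xi,(B+u+p)^t)$.
\item For $q\in\cN$, we have $\sup_FP\big(B^t=F(\xi,(B+u+q)^t)\big)\to0$ as $t\downarrow0$, the supremum being over all \textsc{Borel} maps $F$.
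\end{enumerate}
\end{proposition}

\pf Let $(p_n)_{n\geq1}$ run through each element of $\cP$ infinitely often. We build links backwards in time. The $n$-th link will cut the chain for $p_n$, and transmit it for the elements of $\cN_n$.

Stage $n$ produces times $a_n<b_n$, a tolerance $\delta_n$, an $\F_{b_n}$-measurable variable $\theta_n\in\{1,\dots,4^n\}$, and shifts $u_{n,i}$, $1\leq i\leq4^{n+1}$, which do not depend on $i$ before time $a_n$. We start from $a_0=\delta_0=1$ and $u_{0,i}=0$.

\smallskip
\textit{Stage $n$.} For $i\leq4^n$, approximate $u_{n-1,i}+p_n$ by a shift which vanishes near $0$ and is elementary, with coefficients which are \textsc{Lipschitz} functions of $(\xi,B^{s_l})$. In these coefficients, replace $B$ by $B-B^{t_n}$ with $t_n$ small. We obtain $t_n\in(0,a_{n-1}\wedge2^{-n})$ and shifts $f_{n,i}$ which vanish on $[0,t_n]$, are elementary functionals of $(\xi,B-B^{t_n})$, and satisfy
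\[
\sum_{i\leq4^n}\|f_{n,i}-u_{n-1,i}-p_n\|_0\leq\delta_{n-1}/4.
\]
Take $\cD$ and $\eps\leq\min(2^{-n},\delta_{n-1}/4)$ such that (\ref{sep}) holds for $\cN_n-p_n$. Apply Lemma~\ref{link} with $t_0=t_n$, $M=4^{n+1}$ and $L=4^n$. It gives $a_n<b_n\leq t_n$, shifts $k_{n,i}$, a map $\Theta_n$, and a tolerance $\delta$. Set
\[
\theta_n=\Theta_n(B),\qquad u_{n,i}=-p_n+k_{n,i}+f_{n,\theta_n}.
\]

Consider $X_i=B+u_{n,i}+p_n=B+k_{n,i}+f_{n,\theta_n}$. By Lemma~\ref{link}(i), $\theta_n=\Theta_n(X_i)$. Once $\theta_n$ is known, the relation $X_i-X_i^{t_n}=B-B^{t_n}+f_{n,\theta_n}$ can be solved for $B-B^{t_n}$ by induction along the subdivision. Thus $B_t-B_{t\wedge t_n}$ is a \textsc{Borel} function of $(\xi,X_i^t)$, \textit{and this function does not depend on $i$}. For each $t\in2^{-n}\mathbb{Z}\cap[0,1]$, we can therefore choose a bounded \textsc{Lipschitz} $\varphi_{n,t}$ such that
\begin{equation}\label{recover}
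\sum_{i\leq4^{n+1}}\E_P\big[|\varphi_{n,t}(\xi,X_i^t)-(B_t-B_{t\wedge t_n})|\wedge1\big]\leq2^{-n}.
\end{equation}
Let $\Lambda_n\geq1$ bound their \textsc{Lipschitz} constants. We end the stage by setting $\delta_n=\min(\delta,\ \delta_{n-1}/2,\ 2^{-n}/\Lambda_n)$.

\smallskip
\textit{The limit.} Since $b_{n+1}\leq a_n$, the process $u_n=u_{n,\theta_{n+1}}$ is a shift. We have
\[
u_n-u_{n-1}=k_{n,\theta_{n+1}}+(f_{n,\theta_n}-u_{n-1,\theta_n}-p_n),
\]
so that $\|u_n-u_{n-1}\|_0\leq\delta_{n-1}/2$. Hence $(u_n)$ converges to a shift $u$, and $\|u-u_n\|_0\leq\delta_n$.

\smallskip
\textit{Proof of (a).} Let $t$ be dyadic, and let $n$ be large with $p_n=p$. By (\ref{recover}) and the choice of $\delta_n$,
\[
\E_P\big[|\varphi_{n,t}(\xi,(B+u+p)^t)-(B_t-B_{t\wedge t_n})|\wedge1\big]\leq2\cdot2^{-n}.
\]
There are infinitely many such $n$, and $t_n\to0$. So $B_t$ is a.s.\ a function of $(\xi,(B+u+p)^t)$. Continuity of the paths gives (a).

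\smallskip
\textit{Proof of (b).} Let $q\in\cN_n$ and $w=u+q$. For $j\geq n$ we have $(u_j+q)^{b_j}=k_{j,\theta_{j+1}}+(q-p_j)^{b_j}$. Hence Lemma~\ref{link}(iii) applies to the $j$-th link, with input $\theta_{j+1}$ and output $\theta_j$. Together with Lemma~\ref{link}(ii), this gives for $k>n$
\begin{align*}
\Pi^w_{b_k}(\theta_n=\theta_n')&\leq\Pi^w_{b_k}(\theta_k=\theta_k')+\sum_{j=n}^{k-1}\Pi^w_{b_k}(\theta_{j+1}\neq\theta_{j+1}',\ \theta_j=\theta_j')\\
&\leq2\cdot2^{-k}+5\sum_{j=n}^{k-1}2^{-j}\leq10\cdot2^{-n}.
\end{align*}
By the definition of $\Pi^w_{b_k}$, the left-hand side equals
\[
\sum_i\E_{P^w}\big[P^w(\theta_n=i\,|\,\xi,Z-Z^{b_k})^2\big].
\]
As $k\to\infty$, the conditioning $\sigma$-fields increase to $\sigma(\xi,Z)$. By martingale convergence, $\sum_i\E_{P^w}[P^w(\theta_n=i|\xi,Z)^2]\leq10\cdot2^{-n}$.

Now fix $t>0$ and a \textsc{Borel} map $F$. For large $n$, $\theta_n$ is a function of $B^t$, so that
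\[
P^w\big(B^t=F(\xi,Z^t)\big)\leq\E_{P^w}\big[\max_iP^w(\theta_n=i|\xi,Z)\big]\leq(10\cdot2^{-n})^{1/2}.
\]
This event is therefore negligible for $P^w$, and so for $P$. Finally, $Z^t=(B+w)^t$ on $\{\|w^t\|_{H^1}<1\}$, whose probability tends to $1$ as $t\downarrow0$. \qed

\medskip
We now return to $(W,\eta)$.

\begin{proposition}\label{transfer}
Let $\tau$ be a stopping time with $\eta(\tau<1)>0$, and let $\cN$ be separated from $\cP$ at $\tau$. For every $r>0$ there is a shift $u$, with $\|u\|_{H^1}\leq r$ a.s., such that
\[
u+\cP\subset\J(\eta),\qquad(u+\cN)\cap\J(\eta)=\emptyset.
\]
\end{proposition}

\pf Take $\beta=I_W+c$ and $\widetilde\eta$ from Lemma~\ref{reduce}. On $\{\tau<1\}$, define for any process $x$
\[
\widehat x_t=(1-\tau)^{-1/2}(x_{\tau[t]}-x_\tau),\qquad t\in[0,1].
\]
Under $\widetilde\eta(\,\cdot\,|\tau<1)$, the process $B=\widehat\beta$ is a Brownian motion independent of $\xi=(\tau,\beta^\tau)$, and $(\xi,B^t)$ generates $\F^\eta_{\tau[t]}$. We are thus in the setting of Proposition~\ref{core}. The map $x\mapsto\widehat x$ is linear, and it sends shifts diffuse at $\tau$ to diffuse shifts. It also identifies the shifts which vanish on $[0,\tau]$ with the shifts on $\Omega$.

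Apply Proposition~\ref{core} to the images of $\cP-c$ and $\cN-c$. Let $u_1$ be the corresponding shift on $W$, which vanishes on $[0,\tau]$. Let $\rho$ be the time at which its energy reaches $r^2/2$, with $\rho=1$ if it never does. Then $\rho>\tau$ on $\{\tau<1\}$. By Lemma~\ref{generic}, there is a shift $u_0$ of energy at most $r^2/2$ with $u_0+\cP\subset\J(\eta)$. Define $u$ by
\[
\dot u=\dot u_1\ \text{ on }(\tau,\rho],\qquad\dot u=\dot u_0\ \text{ elsewhere}.
\]
Then $\|u\|_{H^1}\leq r$.

Let $p\in\cP$, and take a typical pair with splitting time $s$. By Lemma~\ref{split}, we have to show that its images by $I_W+u+p$ split at $s$. This is clear if $s=-1$, so let $s\geq0$. All the processes involved agree for the two paths up to time $s$. By Lemma~\ref{galm}, the condition $s\in[\tau,\rho)$ holds for both paths or for neither.

If it holds for neither, then $\dot u=\dot u_0$ on a right neighbourhood of $s$ for both paths, and we conclude from $u_0+p\in\J(\eta)$. If it holds for both, then they have the same $\xi$, and $\dot u=\dot u_1$ on a right neighbourhood of $s$. Their images by $\beta$ split at $s$. By property (a), used at rational times, so do their images by $\beta+u_1+p-c=I_W+u_1+p$. Hence $u+p\in\J(\eta)$.

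Let $q\in\cN$, and suppose that $U=I_W+u+q\in\Iso(\eta)$. By Lemma~\ref{split} and \textsc{Blackwell}'s theorem, $B^t$ is a.s.\ a \textsc{Borel} function of $(\xi,\widehat U^t)$, for every $t$. But $\widehat U^t=(B+\widehat u_1+\widehat q-\widehat c\,)^t$ on $\{\tau[t]\leq\rho\}$, and the conditional probability of this event tends to $1$ as $t\downarrow0$. This contradicts property (b). \qed

\subsection{Main results}

\begin{theorem}\label{main}
Let $\eta\ll\mu_m$. Let $h$ be a shift, let $\cP$ be a non-empty countable set of shifts, and let $r>0$. The following assertions are equivalent.
\begin{enumerate}[(i)]
\item For every map $U$, if $U+p\in\Iso(\eta)$ for all $p\in\cP$, then $U+h\in\Iso(\eta)$.
\item The same implication holds for the maps $U=I_W+u$, where $u$ is a shift such that $\|u\|_{H^1}\leq r$ a.s.
\item The family $\{h-p:p\in\cP\}$ is piecewise predetermined.
\item For typical pairs, there is $p\in\cP$ such that
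\[
\spl\big((h-p)\om,(h-p)\om'\big)>\spl(\om,\om').
\]
\end{enumerate}
In particular, taking $\cP=\{0\}$,
\[
V_\eta=\{h\in L^2_a(\eta,H^1):\ h\text{ is piecewise predetermined}\}.
\]
\end{theorem}

\pf Clearly (i) implies (ii). If (iii) fails, Proposition~\ref{dicho} gives a stopping time $\tau$, with $\eta(\tau<1)>0$, at which every $h-p$ is diffuse. Then $\cN=\{h\}$ is separated from $\cP$ at $\tau$, and Proposition~\ref{transfer} shows that (ii) fails. Proposition~\ref{strict} shows that (iii) implies (iv).

Assume (iv), and let $U+p\in\Iso(\eta)$ for all $p\in\cP$. Given a typical pair with splitting time $s$, choose $p$ as in (iv). The images of the pair by $U+p$ split at $s$, and its images by $h-p$ split strictly later. So its images by the sum $U+h$ split at $s$, and Lemma~\ref{split} gives (i). \qed

\begin{theorem}\label{lines}
Let $\eta\ll\mu_m$, let $r>0$, and let $h$ be a shift which is not piecewise predetermined. Let $S\subset\R$ be non-empty and countable, and let $T\subset\R\setminus S$ be an $F_\sigma$ set. There is a shift $u$, with $\|u\|_{H^1}\leq r$ a.s., such that
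\[
I_W+u+\lambda h\in\Iso(\eta)\ \text{ for all }\lambda\in S,\qquad I_W+u+\lambda h\notin\Iso(\eta)\ \text{ for all }\lambda\in T.
\]
In particular, a non-empty countable set is of the form $\{\lambda:I_W+u+\lambda h\in\Iso(\eta)\}$, for some such $u$, if and only if it is a $G_\delta$ set.
\end{theorem}

\pf By Proposition~\ref{dicho}, $h$ is diffuse at some $\tau$ with $\eta(\tau<1)>0$. Write $T$ as an increasing union of compact sets $T_n$. For $\lambda_0\in S$, the set $T_n-\lambda_0$ is compact and does not contain $0$. So $\cN=Th$ is separated from $\cP=Sh$ at $\tau$, and Proposition~\ref{transfer} applies. If $S$ is a $G_\delta$ set, take $T=\R\setminus S$. The converse follows from Lemma~\ref{generic}, since $\lambda\mapsto u+\lambda h$ is continuous. \qed

\begin{rem}
For $\eta\ll\mu_m$, the average preserving variation processes of \cite{L} are therefore the piecewise predetermined $h\in L^2_a(\eta,H^1)$ such that $\|h\|_W$ is essentially bounded, $h_1=0$, and $\int_Wh\,d\eta=0$.

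Assertions (i), (iii) and (iv) are invariant under composition with an isomorphism. They thus remain equivalent at every law $\nu=U_\star\eta$ with $U\in\Iso(\eta)$, for instance at the law of a strong solution of an \textsc{It\^o} equation with invertible dispersion matrix. The proof that (iv) implies (i) is valid for every law on $W$. We claim no converse in that generality.
\end{rem}

\section{Stochastic differential equations with classical drifts}\label{S6}

In this section, a solution is called strong if it is adapted to the augmented filtration of its driving Brownian motion.

\begin{proposition}\label{markov}
Let $b:[0,1]\times\R^d\to\R^d$ be \textsc{Borel}, with $|b(t,x)|\leq C(1+|x|)$, and not a.e.\ equal to a function of $t$ alone. Then $h=\int_0^\cdot b(t,\bW_t)\,dt$ does not belong to $V_\mu$.

Moreover, let $r>0$, and let $S\subset\R$ be a non-empty countable $G_\delta$ set. There is a predictable $a:[0,1]\times W\to\R^d$, with $\int_0^1|a(t,\om)|^2dt\leq r^2$ for every $\om$, such that the equation
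\begin{equation}\label{sde}
dX_t=dB_t+a(t,X)\,dt+\lambda\,b(t,X_t)\,dt,\qquad X_0=0,
\end{equation}
has the following properties.
\begin{enumerate}[(i)]
\item For every $\lambda\in\R$, it has a weak solution, which is unique in law.
\item For $\lambda\in S$, pathwise uniqueness holds and every solution is strong.
\item For $\lambda\notin S$, no solution is strong.
\end{enumerate}
\end{proposition}

\pf Suppose that $h$ is predetermined on intervals $[\tau_n,\sigma_n)$ which cover $[0,1)$. Let $f$ be the arctangent of a coordinate of $b$, let $v$ be a vector of the canonical basis, and set
\[
A^\eps_t=\eps^{-1}\int_0^t\big(f(s,\bW_s+\eps v)-f(s,\bW_s)\big)\,ds.
\]
\textsc{Davie}'s estimate (\cite{Davie}, Proposition~2.1) states that $\E_\mu|A_1^\eps|^4\leq C'\|f\|_\infty^4$ for every bounded \textsc{Borel} $f$, uniformly in $\eps$. By scaling and the \textsc{Markov} property, $\E_\mu|A_t^\eps-A_s^\eps|^4\leq C''|t-s|^2$. So the laws of the $A^\eps$ are tight in $C([0,1],\R)$.

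Fix rationals $q_0<q<q'$. Let $\psi$ be a \textsc{Lipschitz} function which equals $0$ on $[0,q_0]$ and $1$ on $[q,1]$. On $\{\tau_n<q_0\}$, translating $\om$ by $\eps\psi v$ changes neither $\tau_n$ nor the predetermined path. Moreover $\sigma_n(\om+\eps\psi v)\to\sigma_n(\om)$ in probability, since \textsc{Cameron-Martin} translations act continuously on measurable functionals. So, on $\{\tau_n<q_0,\ q'<\sigma_n\}$ and outside an event whose probability tends to $0$, we have $h(\om+\eps\psi v)=h(\om)$ on $[0,q']$. This implies $A^\eps_{q'}=A_q^\eps$.

Consider a subsequential limit in law of $((\tau_n,\sigma_n)_n,A^\eps)$ as $\eps\to0$, with last component $A$. The open event $\{\tau_n<q_0,\ q'<\sigma_n,\ A_{q'}\neq A_q\}$ is negligible for this limit. Hence the continuous process $A$ is constant on each $[\tau_n,\sigma_n)$. It takes only countably many values, so it vanishes identically. Thus $A_t^\eps\to0$ in $L^2(\mu)$ for each $t$.

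Multiply by $\exp(iy\cdot\bW_1)$ and take expectations. With $G_s$ the density of $\bW_s$, dominated convergence gives
\[
\int_0^te^{-(1-s)|y|^2/2}\int_{\R^d}f(s,x)\,\partial_v\big(e^{iy\cdot x}G_s(x)\big)\,dx\,ds=0,\qquad t\in[0,1],\ y\in\R^d.
\]
So, for a.e.\ $s$, the distribution $G_s\,\partial_vf(s,\cdot)$ has zero \textsc{Fourier} transform. This holds for all $v$ and all coordinates of $b$. Therefore $b(s,\cdot)$ is a.e.\ constant for a.e.\ $s$, contrary to our assumption. By Theorem~\ref{main}, $h\notin V_\mu$.

Apply Theorem~\ref{lines} to $-h$, with $T=\R\setminus S$. Let $a$ be a predictable version of $-\dot u$, stopped so that the energy bound holds everywhere. \textsc{Girsanov}'s theorem gives a weak solution of (\ref{sde}): we use \textsc{Bene\v{s}}'s condition for $\lambda b$, and then \textsc{Novikov}'s condition for $a$ (see \cite{KS}, Section~3.5). The drift has finite energy along every continuous path. Hence the law of any solution is equivalent to $\mu$, and its density is given by \textsc{Girsanov}'s formula (\cite{LS}, Theorem~7.7). This proves (i).

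Since $B=(I_W+u-\lambda h)(X)$, a solution is strong if and only if $I_W+u-\lambda h\in\Iso(\mu)$, that is, if and only if $\lambda\in S$. In that case $X$ is a fixed \textsc{Borel} function of $B$, which gives pathwise uniqueness. \qed

\medskip
The two equations announced in the introduction are obtained with $b(t,x)=-x$, taking for $S$ either $\{0\}$ or the set of primes.

\begin{example}\label{ex1}\rm (The exponent $2$ is optimal.)
Let $d=1$, $\eta=\mu$ and $t_n=2^{-n}$. Define $\dot h=\mathrm{sign}(\bW_{t_n}-\bW_{t_{n+1}})$ on $(t_n,t_{n-1}]$, for $n\geq1$. Two independent paths a.s.\ have images by $h$ which split at $0$. By Theorem~\ref{main}, there is thus $u\in\J(\mu)$, of arbitrarily small energy, such that $u+h\notin\J(\mu)$.

On the other hand, let $u\in\J(\mu)$ satisfy $\int_0^1|\dot u_t|^pdt<+\infty$ a.s., for some $p>2$. We claim that $u+h\in\J(\mu)$. For a typical pair which splits at $s>0$, the images by $h$ agree beyond $s$, so the images by $I_W+u+h$ split at $s$. Now suppose that a typical pair splits at $0$, while its images by $I_W+u+h$ agree near $0$. Then $|\om(t)-\om'(t)|=O(t^{1-1/p})$. Take $\gamma\in(1/2,1-1/p)$. By the \textsc{Borel-Cantelli} lemma, $|\om(t_n)-\om(t_{n+1})|>t_n^\gamma$ for all large $n$. So the signs eventually coincide, and $h\om=h\om'$ near $0$. This contradicts $u\in\J(\mu)$, and the claim follows from Lemma~\ref{split}.
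\end{example}

\begin{example}\label{ex2}\rm (The space $V_\eta$ is not a \textsc{Borel} set.)
Let $\eta\ll\mu_m$, and let $\beta^1$ be the first coordinate of the process $\beta$ of Lemma~\ref{reduce}. Fix a unit vector $v$ and summable weights $w_q>0$, indexed by $D=\mathbb{Q}\cap(0,1)$. For $A\subset D$, set
\[
\dot h_A(t)=\sum_{q\in A,\ q\leq t}w_q\arctan(\beta_q^1)\,v.
\]
The map $A\mapsto h_A$ is continuous from $\{0,1\}^D$ to $L^2_a(\eta,H^1)$.

If $A$ is well ordered, every $s\in[0,1)$ is followed by an open interval which does not meet $A$. So assertion (iv) of Theorem~\ref{main} holds with $\cP=\{0\}$. Otherwise $A$ contains a strictly decreasing sequence $q_n\downarrow s$. Take two paths of law $\widetilde\eta$ for which $\beta$ is the same up to time $s$, and has independent increments afterwards. The jumps of $\dot h_A$ at each $q_n$ a.s.\ differ for the two paths, so (iv) fails.

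Thus $h_A\in V_\eta$ if and only if $A$ is well ordered. The well ordered subsets of $D$ do not form an analytic set (\cite{Kech}, Section~27). Hence $V_\eta$ is not analytic in $L^2_a(\eta,H^1)$. In particular, it carries no separable \textsc{Banach} norm stronger than that of $L^2_a(\eta,H^1)$.
\end{example}

\begin{example}\label{ex3}\rm (The classical action.)
Let $\phi(\nu)=\frac12\E_\nu[\int_0^1|v_t^\nu|^2dt]$, where $(v_t^\nu)$ is the drift characteristic of $\nu$. For $w\in L^2_a(\mu,H^1)$, the drift of $I_W+w$ in its own filtration is the optional projection of $\dot w$. So $\phi((I_W+w)_\star\mu)\leq\frac12\E_\mu\|w\|^2_{H^1}$. Equality holds if and only if $w$ is adapted to this filtration, that is, if and only if $w\in\J(\mu)$ (compare \cite{Ust}). Hence, for $h\in V_\mu$ and $u\in\J(\mu)\cap L^2_a(\mu,H^1)$,
\[
\phi\big((I_W+u+\lambda h)_\star\mu\big)=\frac12\,\E_\mu\|u+\lambda h\|_{H^1}^2,\qquad\lambda\in\R.
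\]
Identities of this kind are what the intrinsic calculus of \cite{LC} and \cite{L} differentiates.

Now let $h\in L^2_a(\mu,H^1)\setminus V_\mu$. Theorem~\ref{lines}, with $S=\{0\}$, gives $u\in\J(\mu)$ of arbitrarily small energy for which the left-hand side is strictly smaller than the right-hand side for \textit{every} $\lambda\neq0$. So the piecewise predetermined shifts are exactly the directions in $L^2_a(\mu,H^1)$ for which this identity holds from every such base point $u$, even if it is only required for $\lambda$ near $0$.
\end{example}

\end{document}
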